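\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The best and the worst $q$-wise independent min-entropy condensers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study $q$-wise independent hashing with a public seed as a condenser from $k$
bits of min-entropy to $m$ bits with entropy loss $\ell$. Sk\'orski (2015) showed
for $k=m>2\log q$ that the error is at least $2^{-q(1+o(1))}$ at loss about
$\log q-\log\log q-\log(2\mathrm e)$, and left $k>m$ open. For $k=m$, $q<2^m$ and
integer $2^\ell<q$, we find the exact minimum and maximum of the error on a flat
source: both are attained by polynomial hashing. For all integers
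$k\ge m\ge\max(12,2\log q)$ and $0\le\ell\le m-3$, we determine the error of the
worst family up to an absolute constant factor. For the same $k,m$ we also find a
range of losses, asymptotically sharp, in which no family can do much better than
a random function on any flat source. As a corollary, for
$k=m\ge2\log\log(1/\eps)$ and $\ell=\log\log(1/\eps)+O(1)$, the independence
needed to guarantee error $\eps$ is $(1+o(1))\log(1/\eps)/\log\log(1/\eps)$,
rather than $\log(1/\eps)$. The proofs combine a bin-by-bin construction of hash
families with sign counting and Charlier polynomials.
\end{abstract}

\keywords{min-entropy condensers, key derivation, bounded independence, discrete
moment problem}

\section{Introduction}

\subsection{Bounded independence and key derivation}

A family of functions is $q$-universal if a random member sends any $q$ distinct
inputs to independent uniform outputs \cite{WC81}. Such families are a standard
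tool for turning a weak secret into a key. Making the key $\eps$-close to uniform
wastes about $2\log(1/\eps)$ bits of entropy \cite{RT00}. Dodis, Pietrzak and
Wichs \cite{DPW14} observed that unpredictability applications need less. It is
enough to have a $(k,\ell,\eps)$-condenser, which maps every source of
min-entropy $k$ to an $m$-bit string that, given the seed, is $\eps$-close to
having min-entropy $m-\ell$.

\subsection{Independent hashing as a condenser}

For $k=m$, independence $q=\log(1/\eps)+O(1)$ gives a condenser with loss
$\ell=\log\log(1/\eps)+O(1)$ \cite{DPW14}. The following converse is our starting
point.

\begin{theorem}[Sk\'orski \cite{Sko15}]\label{thm:old}
Let $k=m>2\log q$. At some loss $\ell=\log q-\log\log q-\log(2\mathrm e)+o(1)$,
every $q$-universal family has error at least $2^{-q(1+o(1))}$ on every flat
$k$-source.
\end{theorem}

The extension to $k>m$ is posed as an open problem in \cite{Sko15}. Note also
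that the theorem covers fully random functions, so it cannot tell how much
independence is necessary. There are two separate questions.
\begin{quote}
\textbf{Q1}: How small can the error of a $q$-universal family be on a flat
source?\\
\textbf{Q2}: What error does $q$-universality alone guarantee?
\end{quote}

The related work we know concerns upper bounds or a single bin. Moment bounds
under limited independence appear in \cite{SSS95,Sko22}, and R\'enyi divergence
guarantees for hashing in \cite{PB24}. The largest probability that $q$-wise
independent bits all equal $1$ is studied in \cite{BGP12,PYY11,BEKK24}. Aamand
and Thorup \cite{AT18} note that inclusion--exclusion is tight for the
probability that a bin is empty, and Knudsen and St\"ockel \cite{KS15} construct
families with a large fullest bin. The error of a condenser is the overflow summed
over all bins, so a tight answer has to control them simultaneously.

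\subsection{Our contribution}

\textsc{Summary.} We sharpen Theorem~\ref{thm:old} to an exact statement, extend
it to $k>m$, and answer Q2 up to a constant factor when $m\ge\max(12,2\log q)$
and $\ell\le m-3$. Throughout, $k\ge m$ and $q\ge2$ are integers, $\ell\ge0$, and
\[
M=2^k,\qquad N=2^m,\qquad \lambda=M/N,\qquad t=2^\ell\lambda .
\]
Think of $M$ balls and $N$ bins of capacity $t$. Let $B_q(t)$ be the infimum of
the error over $q$-universal families and flat $k$-sources. Let $W_q(t)$ be its
supremum over $q$-universal families and all $k$-sources. Let $\eps_\infty(t)$ be
the error of a fully random function on a flat $k$-source. We write
$(x)_j=x(x-1)\cdots(x-j+1)$. The letters $c,C$ denote positive absolute constants
that may change from line to line. Several results assume
\begin{equation}\label{eq:hyp}
m\ge\max(12,\,2\log q).
\end{equation}

\medskip\noindent\textsc{From one bin to all bins.} An \emph{$(R,p,q)$-law} is a
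distribution on $\{0,\dots,R\}$ whose moments of order at most $q$ are those of
$\Bin(R,p)$. The first tool turns such laws into hash families. (Bad families are
also built by successive splitting in \cite{PT10}.)

\begin{proposition}[Bin-by-bin construction]\label{prop:peel}
Fill the bins one at a time. When $N'$ bins and $U$ balls remain, choose $R\le U$
and an $(R,1/N',q)$-law, depending on the past in any way. Draw a size from this
law, and put a uniformly random subset of that size of the first $R$ remaining
balls into the next bin. Add each of the other $U-R$ balls independently with
probability $1/N'$. The resulting function is $q$-universal. At each stage $U$ has
mean $\lambda N'$ and variance at most $\min(\lambda N',M/4)$.
\end{proposition}

\noindent\textsc{Impossibilities for every family.} For $k=m$ we identify a flat
source with the field $\F_N$.

\begin{theorem}[Exact bounds for $k=m$]\label{thm:exact}
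Let $k=m$ and $q<N$, and let $t=2^\ell$ be an integer with $1\le t<q$. On a flat
$k$-source, the error of any $q$-universal family lies between the errors of two
$q$-universal families: the monic polynomials of degree $q$ over $\F_N$, and all
polynomials of degree less than $q$. The first has error
\[
E_q=\sum_{j=t+1}^{q}(-1)^{j-t-1}\binom{j-2}{t-1}\binom Nj N^{-j},
\]
which is the minimum if $q-t$ is even and the maximum if $q-t$ is odd. If
$N\ge q^2$ and $t\le q-4$, then
\[
\frac1{8\,(t+1)!}\le B_q(t)\le W_q(t)\le\frac1{(t+1)!}.
\]
\end{theorem}

At the loss of Theorem~\ref{thm:old}, the true error is therefore
$2^{-(1+o(1))q/(2\mathrm e)}$. It falls to $2^{-q}$ only at loss
$\log q-\log\log q+o(1)$. For $q=64$ and $\ell=2.6$, the bound $2^{-43}$ of
\cite{Sko15} becomes $2^{-19}$ when $m\ge12$. Impossibility persists up to
$\ell=\log(q-1)$, and at $\ell=\log q$ monic polynomials have error zero.

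The next theorem treats the case left open in \cite{Sko15}. Put
\[
\tau=\bigl(\sqrt\lambda+\sqrt{q/2}\bigr)^2\ \text{ if }q\le2\lambda,
\qquad \tau=q+2\lambda\ \text{ if }q>2\lambda .
\]

\begin{theorem}[The threshold for $k\ge m$]\label{thm:best}
Assume \eqref{eq:hyp}.
\begin{enumerate}
\item[(a)] If $\lambda\le t\le\tau-C\sqrt\lambda$, then
$\eps_\infty(t+C\sqrt\lambda)\le B_q(t)\le\eps_\infty(t)$.
\item[(b)] If $t\ge\tau+1$, then $B_q(t)=O(m2^{-m})$, where the implied constant
depends only on $q$ and $\lambda$.
\end{enumerate}
\end{theorem}

For fixed $q,\lambda,t$, the lower bound in (a) has a positive limit as
$m\to\infty$. So $\tau$ is the right threshold up to $O(\sqrt\lambda)$, that is,
up to a constant number of standard deviations of the load.

\medskip\noindent\textsc{The guarantee given by $q$-universality.} We turn to Q2.

\begin{theorem}[The worst family for $k=m$]\label{thm:worst1}
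Let $k=m$, $q\le N$ and $t\ge q-1$. Put $x=\lfloor qt/(q-1)\rfloor$. Then
\[
\Bigl(1-\frac{4t}N-\frac{4q}{\sqrt N}\Bigr)\frac{x-t}{(x)_q}
\le W_q(t)\le\frac{x-t}{(x)_q}.
\]
\end{theorem}

The upper bound is the factorial moment method of \cite{SSS95}; the new part is
that it is attained. For general $k$ we use the orthonormal Charlier polynomials
and their kernel,
\[
\phi_j(y)=\frac1{\sqrt{j!\,\lambda^j}}\sum_{i=0}^j\binom ji(-\lambda)^{j-i}(y)_i,
\qquad K_d(y)=\sum_{j=0}^d\phi_j(y)^2 .
\]

\begin{theorem}[The worst family for $k\ge m$]\label{thm:worst}
Assume \eqref{eq:hyp} and $0\le\ell\le m-3$. Put
\[
r=\min(\lfloor q/2\rfloor,\lambda-1),\qquad s=q-2r,\qquad
\rho(x)=\frac{\lambda^s}{(x)_s\,K_r(x-s)} .
\]
Let $H$ be the maximum of $(x-t)\rho(x)$ over the integers $x$ with $t<x\le M$
and $x\ge\lambda+s$. Then
\[
c\bigl(\eps_\infty(t)+H/\lambda\bigr)\le W_q(t)\le
C\bigl(\eps_\infty(t)+H/\lambda\bigr).
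\]
\end{theorem}

\begin{corollary}[Necessary and sufficient independence]\label{cor}
\begin{enumerate}
\item[(a)] Let $\eps\to0$, $k=m\ge2\log\log(1/\eps)$ and
$\ell=\log\log(1/\eps)+O(1)$. The least $q$ for which every $q$-universal family
is a $(k,\ell,\eps)$-condenser is $(1+o(1))\log(1/\eps)/\log\log(1/\eps)$.
\item[(b)] Assume \eqref{eq:hyp}, $1\le\ell\le m-3$ and $t\ge4q$. Then
\[
W_q(t)=2^{-(q-1)\ell\pm O(q)}\min(1,q/\lambda)^{\lfloor q/2\rfloor}.
\]
\end{enumerate}
\end{corollary}

The abstract of \cite{Sko15} interprets Theorem~\ref{thm:old} as saying that
$q=(1-o(1))\log(1/\eps)$ is necessary at loss $\log\log(1/\eps)-3$. Part (a)
shows that this interpretation does not hold. For a concrete example take
$k=m\ge20$, $\ell=6$ and $\eps=2^{-64}$, where \cite{Sko15} quotes $q=64$ as
sufficient. Theorem~\ref{thm:worst1} gives $W_{11}(64)>2^{-64}$ and
$W_{12}(64)<2^{-69}$, so the required independence is exactly $12$.

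\section{Preliminaries}

\textsc{Sources and Condensers.} Logarithms are to base $2$. A $k$-source is a
distribution on $\{0,1\}^n$ with all probabilities at most $2^{-k}$. It is flat
if it is uniform on $2^k$ points. As in \cite{DPW14}, the seed is public.

\begin{definition}[Condensing error]
The error of a random function $h\colon\{0,1\}^n\to\{0,1\}^m$ on a source $X$ at
loss $\ell$ is
\[
\E_h\sum_y\bigl(\Pr_X[h(X)=y]-2^{\ell-m}\bigr)_+ .
\]
The family is a $(k,\ell,\eps)$-condenser if this is at most $\eps$ for every
$k$-source.
\end{definition}

The sum is the statistical distance from $h(X)$ to the nearest distribution of
min-entropy $m-\ell$. It is convex in $X$, and $k$-sources are mixtures of flat
ones, so flat sources suffice for $W_q$. On a flat source the error is
\begin{equation}\label{eq:err}
\frac1M\E\sum_{y}(S_y-t)_+=\frac1\lambda\E(S-t)_+ ,
\end{equation}
where $S_y$ is the load of bin $y$ and $S$ is the load of a uniformly random bin.
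For a $q$-universal family, $S$ has an $(M,1/N,q)$-law.

\medskip\noindent\textsc{Independent Hashing.} A family defined on the support of
a source extends to $\{0,1\}^n$ by independent uniform values. We allow arbitrary
distributions on functions. Requiring a seed of uniform bits changes neither
$B_q$ nor $W_q$. Indeed, the $q$-universal distributions form a rational polytope
with the uniform distribution in its relative interior, so the dyadic ones are
dense.

\medskip\noindent\textsc{Polynomials on a Grid.} We use three classical facts;
see \cite{KN77,Pre88} for the moment problem.
\begin{enumerate}
\item[(F1)] A nonzero function on an interval, or on a finite grid, that is
orthogonal to all polynomials of degree less than $v$ changes sign at least $v$
times.
\item[(F2)] A nonzero polynomial that is alternately $\ge0$ and $\le0$ at $v+1$
increasing points has at least $v$ zeros, with multiplicity, in their convex
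hull.
\item[(F3)] Let $1\le D\le T$. A linear functional on polynomials of degree at
most $D$ is given by a nonnegative measure on $\{0,\dots,T\}$ if it is
nonnegative on all the polynomials
\begin{equation}\label{eq:gale}
Q(y)=y^a(T-y)^bP(y)P(y+1),\qquad a,b\in\{0,1\},\quad a+b+2\deg P=D,
\end{equation}
with $P$ monic and all its roots in $\{1,\dots,T\}$. This is Farkas' lemma
together with Gale's evenness condition \cite[Theorem~0.7]{Zie95}.
\end{enumerate}

\noindent\textsc{Charlier Polynomials.} Let $Z$ be Poisson with mean $\lambda$
and mass function $\pi$. Put $\ip FG=\E F(Z)G(Z)$, with norm $\|\cdot\|$, and
$\Delta F(y)=F(y+1)-F(y)$. Then $\E(Z)_\sigma g(Z-\sigma)=\lambda^\sigma\E g(Z)$.
The $\phi_j$ are orthonormal, so $K_d(y)$ is the maximum of $F(y)^2/\|F\|^2$ over
$\deg F\le d$. The generating function
$\sum_j\sqrt{\lambda^j/j!}\,\phi_j(y)z^j=\mathrm e^{-\lambda z}(1+z)^y$ gives
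\begin{align}
\Delta\phi_j&=\sqrt{j/\lambda}\;\phi_{j-1},\label{eq:low}\\
(y/\lambda)\,\phi_j(y-1)&=\phi_j(y)+\sqrt{(j+1)/\lambda}\;\phi_{j+1}(y),
\label{eq:raise}\\
(y-\lambda)\,\phi_j&=\sqrt{\lambda(j+1)}\,\phi_{j+1}+j\phi_j
+\sqrt{\lambda j}\,\phi_{j-1}.\label{eq:rec}
\end{align}
For $\deg F\le d\le\lambda$ it follows that
\begin{equation}\label{eq:ops}
\|\Delta F\|\le\sqrt{d/\lambda}\,\|F\|,\qquad
\|(y-\lambda)F\|\le3\sqrt{\lambda(d+1)}\,\|F\| .
\end{equation}
The zeros of $\phi_j$ are real and positive. For $j\le\lambda$ they are at most
$4\lambda$: if $\zeta$ is a zero, then $F=\phi_j/(y-\zeta)$ satisfies
$\ip{(y-\zeta)F}F=0$, and \eqref{eq:ops} applies. Finally, for $d\le\lambda\le y$
and with $K_{-1}=0$,
\begin{equation}\label{eq:K}
\begin{gathered}
K_d(y)\le4K_d(y-1),\qquad (y/\lambda)^2K_{d-1}(y-1)\le4K_d(y),\\
K_d(y-1)\le13K_d(y).
\end{gathered}
\end{equation}
The first two follow from \eqref{eq:low} and \eqref{eq:raise} by the triangle
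inequality. The third follows from the second and
$|\phi_d(y-1)|\le|\phi_d(y)|+|\phi_{d-1}(y-1)|\le3K_d(y)^{1/2}$.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:peel}}

Condition on the past. For $j\le\min(q,R)$, any $j$ of the first $R$ balls all
enter the next bin with probability $\E(S)_j/(R)_j=(1/N')^j$, where $S$ is the
size drawn. So the remaining balls enter it $q$-wise independently, each with
probability $1/N'$. Hence the process restricted to any $q$ balls has the same
transition probabilities as under fully independent choices, and those produce
independent uniform bins. The number $U$ counts the balls in the last $N'$ bins.
It is a sum of $M$ pairwise independent indicators of mean $N'/N$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

The argument is that of the Markov--Krein principal representations \cite{KN77}.
The point is that polynomial hashing realizes both of them.

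Let $f(y)=(y-t)_+$. For $v\in\{q,N\}$, let $L_v$ be the polynomial of degree at
most $q$ that interpolates $f$ on $A_v=\{0,\dots,q-1,v\}$. For
$y\in\{q,\dots,N\}\setminus\{v\}$ we have, in terms of a divided difference,
\[
f(y)-L_v(y)=f[0,\dots,q-1,v,y]\,(y)_q\,(y-v).
\]
Order these nodes as $z_0<\dots<z_{q+1}$, so that $z_t=t$. Let $g(u)$ be the
divided difference of $(\,\cdot-u)_+$ at the nodes. Then $g$ is continuous and
piecewise linear with knots $z_i$. It vanishes outside $(z_0,z_{q+1})$, and
$g(z_q)>0$. For $\deg\psi\le q$ we have $\int g\psi''=\psi[z_0,\dots,z_{q+1}]=0$.
By (F1), $g$ changes sign at least $q-1$ times, so $g(z_1),\dots,g(z_q)$
alternate strictly. Thus $g(t)$ has sign $(-1)^{q-t}$, and on $\{0,\dots,N\}$
\[
(-1)^{q-t}L_q\le(-1)^{q-t}f\le(-1)^{q-t}L_N .
\]

The value $\E L_v(S)$ is the same for all $q$-universal families. By
\eqref{eq:err}, it equals the error of any such family whose loads lie in $A_v$.
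Both polynomial families are $q$-universal by interpolation. A monic polynomial
of degree $q$ has loads in $A_q$. A polynomial of degree less than $q$ is either
constant or has loads less than $q$, so its loads lie in $A_N$. This proves
extremality. Newton's formula gives
$L_q(y)=\sum_{j=t+1}^q(-1)^{j-t-1}\binom{j-2}{t-1}\binom yj$. Since
$\E\binom Sj=\binom NjN^{-j}$ for $j\le q$, we get $\E L_q(S)=E_q$.

Now let $N\ge q^2$ and $t\le q-4$. A $q$-universal family is $(t+1)$- and
$(t+4)$-universal, so its error lies in $[E_{t+4},E_{t+1}]$. Here
$E_{t+1}=\binom N{t+1}N^{-t-1}$ is between $\frac1{2(t+1)!}$ and
$\frac1{(t+1)!}$, and
\[
\frac{E_{t+4}}{E_{t+1}}=1-a_1+\frac{a_2}2-\frac{a_3}6,\qquad
a_i=\frac{t(t+1)}{(t+i)(t+i+1)}\cdot\frac{(N-t-1)_i}{N^i}.
\]
We have $a_3\le a_2$ and $a_1\le1$. Also
$a_2/a_1\ge a_1\frac{N-t-2}{N-t-1}\ge\frac34a_1$. Hence the ratio is at least
$(1-a_1/2)^2\ge\frac14$. \qed

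\subsection{Proof of Theorem~\ref{thm:worst1}}

The following lemma gains one moment by undoing size-biasing. It is related to
the odd-order identity and to Theorem~27 in \cite{BGP12}.

\begin{lemma}[Lifting]\label{lem:lift}
Let $0<p<1$, and let $d,j$ be integers with $0<Rp\le d\le R$ and $j\ge2d-1$. If
$\nu$ is an $(R-1,p,j-1)$-law, then there is an $(R,p,j)$-law $\mu$ with
$\mu(y)=Rp\,\nu(y-1)/y$ for all $y\ge1$.
\end{lemma}

\begin{proof}
Choose $\mu(0)$ so that the total mass is $1$. For $1\le i\le j$,
\[
\sum_y(y)_i\,\mu(y)=Rp\sum_y(y)_{i-1}\,\nu(y)=(R)_ip^i .
\]
It remains to show $\mu(0)\ge0$. Let $P$ be the Krawtchouk polynomial of degree
$d$, orthogonal for $\Bin(R,p)$ and normalized by $P(0)=1$. Then
$P(1)=1-d/(Rp)\le0$, so $P$ has a zero $\zeta\in(0,1]$. The polynomial
$G=P^2/(y-\zeta)$ has degree $2d-1\le j$, and its binomial mean is zero by
orthogonality. Hence $\sum_yG(y)\mu(y)=0$. Since $G(0)<0$ and $G\ge0$ on
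$[1,\infty)$, we get $\mu(0)\ge0$. \qed
\end{proof}

For integers $y>t$ put $\gamma(y)=(y-t)/(y)_q$. Then $\gamma(y+1)\ge\gamma(y)$
exactly when $y+1\le qt/(q-1)$. So the maximum of $\gamma$ is
$\Gamma=\gamma(x)$, and $t<x\le2t$. Therefore
$\E(S-t)_+\le\Gamma\,\E(S)_q\le\Gamma$, which is the upper bound.

For the lower bound apply Proposition~\ref{prop:peel}. At a stage with $N'\ge2x$,
put $R=\min(U,N')$ and $p=1/N'$. If $R\ge x$, start from the point mass at $x-q$,
which is an $(R-q,p,0)$-law, and apply Lemma~\ref{lem:lift} $q$ times with $d=1$.
This gives an $(R,p,q)$-law with mass $(R)_qp^q/(x)_q$ at $x$, and we use that
law. In all other cases we use independent choices. Given the past, the expected
overflow of a bin with $N'\ge2x$ is at least
\[
\Gamma\Bigl(1-\frac{q(N'-R)}{N'}-\frac{q^2}{N'}\Bigr).
\]
This holds also when $R<x$, because the expression is then negative. Now
$\E(N'-R)\le\sqrt{N'}$. With $\alpha=q/\sqrt{N'}$, the expected overflow is thus
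at least $\Gamma(1-\alpha-\alpha^2)_+\ge\Gamma(1-2\alpha)$. Summing over
$2x\le N'\le N$ gives at least $\Gamma(N-4t-4q\sqrt N)$. Divide by $N$. \qed

\subsection{Two lemmas on extremal loads}

From here on we assume \eqref{eq:hyp}. In particular $q\le\sqrt N\le\sqrt M$ and
$\sqrt N\ge64$. The first lemma is an inequality of Chebyshev--Markov--Stieltjes
type for the overflow.

\begin{lemma}[Three atoms]\label{lem:three}
Let $\lambda\le t<M$ and $Y\sim\Bin(M,1/N)$. Let $\mu$ maximize (respectively
minimize) $\E(S-t)_+$ among $(M,1/N,q)$-laws. Then there is an integer $x>t$ such
that $\mu$ has at most three atoms in $(t,x)$ and
\[
\sum_{z>x}(z-t)\bigl(\mu(z)-\Pr[Y=z]\bigr)\le0\qquad(\text{respectively }\ge0).
\]
\end{lemma}

\begin{proof}
Let $f(y)=(y-t)_+$. By linear programming duality there is a polynomial $Q$ of
degree at most $q$ such that $Q-f$ has one weak sign on $\{0,\dots,M\}$ and
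vanishes on the support of every extremal law. If $Q\equiv0$, then $\mu$ has no
atom above $t$, and $x=M$ works. The case $Q\equiv y-t$ is impossible, since
$\mu$ has mean $\lambda\le t$ and positive variance.

Otherwise, let $n_1$ count the zeros of $Q$ in $(-\infty,t]$ and let $n_2$ count
those of $Q-(y-t)$ in $(t,\infty)$, with multiplicity. By Rolle's theorem $Q''$
has at least $n_1+n_2-4$ zeros. So
\begin{equation}\label{eq:zeros}
n_1+n_2\le q+2,
\end{equation}
and this is also true if $Q''\equiv0$. Since $M+1>q+2$, the law of $Y$ is not
extremal.

Put $\delta(z)=\mu(z)-\Pr[Y=z]$ and $D(y)=\pm\sum_{z>y}(z-t)\delta(z)$, with the
plus sign for the maximum and the minus sign for the minimum. Then
$D(-1)=D(M)=0$ and $D(\lfloor t\rfloor)>0$. Let $x$ be the first integer above
$t$ with $D(x)\le0$. Exchanging the order of summation shows that $D$ is
orthogonal on $\{0,\dots,M-1\}$ to all polynomials of degree at most $q-2$. It is
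positive on $[\lfloor t\rfloor,x-1]$. So if it has $v_1$ sign changes on
$[0,\lfloor t\rfloor]$ and $v_2$ on $[x-1,M-1]$, then $v_1+v_2\ge q-1$ by (F1).

Take $v_1+1$ points of $[0,\lfloor t\rfloor]$ at which $D$ alternates strictly,
and add the point $-1$. The increments of $D$ between consecutive points
alternate strictly. This gives $v_1+1$ points of $[0,t)$ at which $\delta$
alternates strictly. Wherever $\delta>0$ we have $Q=f$, so (F2) gives
$n_1\ge v_1$. In the same way, adding the point $M$ on the right, we find $v_2+1$
points of $[x,M]$ at which $\delta$ alternates. So $Q-(y-t)$ has at least $v_2$
zeros in $[x,M]$. Each atom of $\mu$ in $(t,x)$ is a further zero, and
\eqref{eq:zeros} leaves room for at most three. \qed
\end{proof}

Call a pair $(R,p)$ \emph{admissible} if $p=1/N'$ with $N/2\le N'\le N$ and
$0\le\lambda N'-R\le3\sqrt M$. Let $I$ be the set of integers $y\ge0$ with
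$|y-\lambda|\le7\sqrt M$.

\begin{lemma}[Binomial versus Poisson]\label{lem:cmp}
Let $Y\sim\Bin(R,p)$ with $(R,p)$ admissible.
\begin{enumerate}
\item[(i)] $c\,\pi(y)\le\Pr[Y=y]\le C\pi(y)$ for $y\in I$. If $(R,p)=(M,1/N)$,
the upper bound holds for all $y$.
\item[(ii)] $\E(Y)_\sigma F(Y-\sigma)^2\ge c\lambda^\sigma\|F\|^2$ whenever
$0\le\sigma\le q$ and $\deg F\le\min(q,\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\le R$, the ratio $w(y)=\Pr[Y=y]/\pi(y)$ satisfies
\[
\frac{w(y+1)}{w(y)}=1-\frac{\lambda N'-R+y-\lambda}{\lambda(N'-1)} .
\]
On $I$ this differs from $1$ by at most $30/\sqrt M<\frac12$. So $w$ varies on
$I$ by a bounded factor. By Chebyshev's inequality both laws give $I$ mass at
least $\frac12$, so $c\le w\le C$ there. If $(R,p)=(M,1/N)$, then $w$ is largest
at $y=\lambda$. This proves (i).

By (i), the expectation in (ii) is at least
$c\lambda^\sigma\E[F(Z)^2;\,|Z-\lambda|\le6\sqrt M]$. By \eqref{eq:ops} we have
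$\|(y-\lambda)F\|^2\le9M\|F\|^2$. So the omitted range carries at most a quarter
of $\|F\|^2$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:best}}

\textsc{Part (a).} The upper bound is witnessed by a random function. For the
lower bound we show that the support of every $(M,1/N,q)$-law has no long gap in
$[\lambda,\tau]$.

Put $u_d=(\sqrt\lambda+\sqrt d)^2$. For each integer $0\le d\le\lambda$ there is
a nonzero $F$ of degree at most $d$ with
\begin{equation}\label{eq:weyl}
\|(y-u_d)F\|\le C\sqrt\lambda\,\|F\| .
\end{equation}
For $d=0$ take $F=1$. Otherwise let $h=\lfloor\sqrt d\rfloor$ and
$F=\sum_jv_j\phi_j$ with $v_j=(h-|j-(d+1-h)|)_+$. Then $\|F\|^2\ge h^3/3$. By
\eqref{eq:rec}, the coefficient of $\phi_j$ in $(y-u_d)F$ is
\[
\sqrt{\lambda j}\,v_{j-1}+\bigl(j-d-2\sqrt{\lambda d}\bigr)v_j
+\sqrt{\lambda(j+1)}\,v_{j+1}.
\]
It vanishes unless $|j-d|\le2h$. In that range $\sqrt{\lambda j}$ and
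$\sqrt{\lambda(j+1)}$ equal $\sqrt{\lambda d}+O(\sqrt\lambda)$, and
$j-d=O(\sqrt\lambda)$. Since $v_j\le h$ and $|v_{j\pm1}-v_j|\le1$, the
coefficient is $O(h\sqrt\lambda)$. This proves \eqref{eq:weyl}.

Let $S$ have an $(M,1/N,q)$-law, and let $\sigma+2d+2\le q$. By
Lemma~\ref{lem:cmp} and \eqref{eq:weyl},
\[
\E(S)_\sigma F(S-\sigma)^2(S-\sigma-u_d)^2\le
C\lambda\,\E(S)_\sigma F(S-\sigma)^2,
\]
and the right side is positive. So $S$ has an atom within $C\sqrt\lambda$ of
$\sigma+u_d$.

Starting from $(\sigma,d)=(0,0)$, raise $d$ in unit steps to
$d_0=\min(\lfloor q/2\rfloor,\lambda)$, and then raise $\sigma$ to $q-2d_0$. The
point $\sigma+u_d$ starts at $\lambda$, grows by at most $3\sqrt\lambda$ per
step, and ends at or above $\tau-3\sqrt\lambda$. Only the last two pairs can
violate $\sigma+2d+2\le q$. Hence every point of $[\lambda,\tau]$ is within
$C_1\sqrt\lambda$ of an atom, for an absolute constant $C_1$.

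Put $t'=t+14C_1\sqrt\lambda$ and suppose $t'\le\tau$. Then every such law has
four atoms in $(t,t')$. For the minimizing law, the integer $x$ of
Lemma~\ref{lem:three} is therefore less than $t'$. With $Y\sim\Bin(M,1/N)$,
\[
\E(S-t)_+\ge\E[(Y-t);\,Y>x]\ge\E(Y-t')_+=\lambda\eps_\infty(t').
\]

\medskip\noindent\textsc{Part (b).} Let $d=d_0$ and $T=\lfloor u_d\rfloor+1$, so
that $T\ge2d+1$. We claim that the polynomials \eqref{eq:gale} of degree $D=2d+1$
have positive Poisson mean. This is clear for $yP(y)P(y+1)$, which is nonnegative
on the nonnegative integers. For $(T-y)P(y)P(y+1)$, put $F=P+\Delta P$ and
$\beta=\sqrt{d/\lambda}\le1$. By \eqref{eq:ops},
\[
(1+\beta)\ip PF-\|F\|^2=\beta\|P\|^2-(1-\beta)\ip P{\Delta P}-\|\Delta P\|^2\ge0.
\]
Since $T>u_d=\lambda(1+\beta)^2$, the mean is
\[
T\ip PF-\lambda\ip F{F+\Delta F}\ge
\Bigl(\frac T{1+\beta}-\lambda(1+\beta)\Bigr)\|F\|^2>0 .
\]

Let $i=(q-2d-1)_+$. There are finitely many polynomials \eqref{eq:gale}, and
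binomial moments converge to Poisson moments. So there are $N_0$ and
$\eta\in(0,1)$, depending only on $q$ and $\lambda$, with the following property.
If $N'\ge N_0$ and $|U/N'-\lambda|\le\eta$, then these means are also positive
under $\Bin(U-i,1/N')$. By (F3) there is then a $(U-i,1/N',2d+1)$-law supported
on $\{0,\dots,T\}$. If $i>0$ then $d=\lambda$, and we apply Lemma~\ref{lem:lift}
$i$ times with parameter $\lambda+1$. In either case we obtain a $(U,1/N',q)$-law
supported on $\{0,\dots,T+i\}$, and $T+i\le\tau+1\le t$.

Use this law in Proposition~\ref{prop:peel} whenever it is available, and use
independent choices otherwise. Overflow occurs only at the latter stages. The
stages with $N'<N_0$ receive at most $\lambda N_0$ balls in expectation. Any
other stage contributes at most
\[
\E\bigl[U/N';\,|U/N'-\lambda|>\eta\bigr]\le
(\lambda\eta^{-2}+\eta^{-1})\,\lambda/N' .
\]
The total is $O(m)$, and dividing by $M$ finishes the proof. \qed

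\subsection{Proof of Theorem~\ref{thm:worst}}

\textsc{Upper bound.} Let $\mu$ maximize $\E(S-t)_+$ among $(M,1/N,q)$-laws. By
Lemma~\ref{lem:three},
\begin{equation}\label{eq:four}
\lambda W_q(t)\le\lambda\eps_\infty(t)+4\max_{x>t}\,(x-t)\mu(x).
\end{equation}
Let $\sigma\le x$ and $\sigma+2d\le q$. Apply Markov's inequality to
$(S)_\sigma F(S-\sigma)^2$ with the best $F$ of degree at most $d$. By
Lemma~\ref{lem:cmp}(i),
\begin{equation}\label{eq:atom}
\mu(x)\le\frac{C\lambda^\sigma}{(x)_\sigma K_d(x-\sigma)} .
\end{equation}
For $x\ge\lambda+s$, the choice $(\sigma,d)=(s,r)$ gives $(x-t)\mu(x)\le CH$. The
remaining values of $x$ need one more estimate.

\begin{lemma}[The kernel below the mean]\label{lem:bulk}
There are integers $0\le d\le(\lambda-1)/2$ and $0\le y\le\lambda$ with
$\pi(y)K_d(y)\ge c$.
\end{lemma}

\begin{proof}
Let $j\le\lambda$. Let $V=Z'-\lambda-j$, where $Z'$ has law $\phi_j^2\pi$. By
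\eqref{eq:rec}, $V$ has mean $0$, variance $\lambda(2j+1)$ and fourth moment
$O(\lambda^2(j+1)^2)$. By H\"older's inequality,
$\E(-V)_+=\frac12\E|V|\ge c\sqrt{\lambda(j+1)}$. The Paley--Zygmund inequality
then gives $\Pr[V\le-c_1\sqrt{\lambda j}\,]\ge c_1$ for an absolute constant
$c_1\in(0,\frac12]$. For $j\le d=\lfloor c_1^2\lambda\rfloor$, this event implies
$Z'\le\lambda$. Summing over $j\le d$ gives
$\sum_{y\le\lambda}\pi(y)K_d(y)\ge c_1^3\lambda$, and the sum has $\lambda+1$
terms. \qed
\end{proof}

Suppose $t<x<\lambda+s$. Then $s\ge2$, so $r=\lambda-1$ and $q\ge x+\lambda-1$.
With $d,y$ from Lemma~\ref{lem:bulk}, we may take $\sigma=x-y$ in
\eqref{eq:atom}. This gives $\mu(x)\le C\pi(x)/(\pi(y)K_d(y))\le C\pi(x)$. Since
$x\in I$, Lemma~\ref{lem:cmp}(i) yields
$(x-t)\mu(x)\le C\lambda\eps_\infty(t)$. Together with \eqref{eq:four}, this
proves the upper bound.

\medskip\noindent\textsc{Lower bound.} We first construct integer-valued laws
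with a heavy atom. Following Peled, Yadin and Yehudayoff \cite{PYY11}, we compare
$P(y)P(y+1)$ with a square. Their comparison loses a factor that grows with the
degree, whereas the one below loses a constant.

\begin{lemma}[A heavy atom]\label{lem:heavy}
Let $(R,p)$ and $(R-2,p)$ be admissible, and let $\kappa=\min(s,1)$. For every
integer $x\in[\lambda+1,R]$ there is an $(R,p,2r+\kappa)$-law whose mass at $x$
is at least $c(\lambda/x)^\kappa/K_r(x-\kappa)$.
\end{lemma}

\begin{proof}
Let $Y\sim\Bin(R,p)$. By (F3), applied to the functional
$Q\mapsto\E Q(Y)-\gamma Q(x)$, it suffices to prove $\E Q(Y)\ge\gamma Q(x)$ with
$\gamma=c(\lambda/x)^\kappa/K_r(x-\kappa)$. Here $Q$ is of the form
\eqref{eq:gale} with $T=R$ and $D=2r+\kappa$. Put $d=\deg P\le r$,
$F(y)=P(y+a+1)$, $R'=R-a-b$ and $Y'\sim\Bin(R',p)$. Then
\begin{equation}\label{eq:EQ}
\E Q(Y)=(R)_{a+b}\,p^a(1-p)^b\,\E F(Y'-1)F(Y').
\end{equation}

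We check that $d\le R'p$. By admissibility, $R'p\ge\lambda-6\sqrt{\lambda/N}$. If
$\lambda\le N/36$, this is at least $\lambda-1\ge r$. Otherwise it is at least
$\lambda/2>N/72\ge\sqrt N/2\ge r$.

Let $A_0=\E F(Y'-1)^2$ and $A_1=\E F(Y')^2$. Consider
$G=F(\xi_1+\dots+\xi_{R'+1}-1)$ for independent Bernoulli$(p)$ bits $\xi_i$. It
has degree at most $d$, so its total influence is at most $d\,\E G^2$, as the
$p$-biased Fourier expansion shows \cite[Chapter~8]{OD14}. Explicitly,
\[
(R'+1)p(1-p)\,\E\bigl(F(Y')-F(Y'-1)\bigr)^2\le d\bigl((1-p)A_0+pA_1\bigr).
\]
Since $d\le(R'+1)p$, expanding the square gives
\[
2\E F(Y'-1)F(Y')\ge A_0+A_1-\Bigl(A_0+\frac p{1-p}A_1\Bigr)\ge\frac{A_1}2 .
\]
By Lemma~\ref{lem:cmp}(ii), $A_1\ge c\|F\|^2$. So \eqref{eq:EQ} gives
$\E Q(Y)\ge c\lambda^aR^b\|F\|^2$. On the other hand, the last inequality in
\eqref{eq:K} gives
\[
Q(x)\le x^aR^b\,|F(x-a-1)F(x-a)|\le4x^aR^bK_d(x-a)\,\|F\|^2 .
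\]
Thus $\E Q(Y)\ge c\,Q(x)(\lambda/x)^a/K_d(x-a)$.

If $a=\kappa$, then $d=r$ and we are done. If $a=0$ and $\kappa=1$, then $d=r$
and we use the first inequality in \eqref{eq:K}. If $a=1$ and $\kappa=0$, then
$d=r-1$ and we use the second. \qed
\end{proof}

Fix an integer $x$ with $t<x\le M/4$ and $x\ge\lambda+s$. For $N/2\le N'\le N$
put $p=1/N'$ and $R=\lambda N'-\lfloor\sqrt M\rfloor$, so that $R\ge M/4$. Let
$i=s-\kappa$. Since $i+2\le2\sqrt M$, Lemma~\ref{lem:heavy} applies to $(R-i,p)$
at the point $x-i$. If $i>0$, then $r=\lambda-1$ and $2r+\kappa=2\lambda-1$, so
we can apply Lemma~\ref{lem:lift} $i$ times with $d=\lambda$. We obtain an
$(R,p,q)$-law whose mass at $x$ is at least
\[
\frac{(R)_i\,p^i}{(x)_i}\cdot\frac{c\,(\lambda/(x-i))^\kappa}{K_r(x-s)}
\ge c\Bigl(1-\frac6{\sqrt M}\Bigr)^{q}\rho(x)\ge c\rho(x).
\]

Use this law in Proposition~\ref{prop:peel} whenever $N'\ge N/2$ and $U\ge R$,
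and use independent choices otherwise. By Chebyshev's inequality, $U\ge R$ holds
with probability at least $\frac34$ at each of these stages. So at least $N/2$
bins have expected overflow at least $c(x-t)\rho(x)$. By \eqref{eq:err},
$W_q(t)\ge c(x-t)\rho(x)/\lambda$.

It remains to cover $M/4<x\le M$. Since $M/4-s>4\lambda$ exceeds the zeros of
$\phi_1,\dots,\phi_r$, the function $\rho$ decreases on this range. As
$t\le M/8$, we get $(x-t)\rho(x)\le8(M/4-t)\rho(M/4)$. Hence
$W_q(t)\ge cH/\lambda$. Finally, $W_q(t)\ge\eps_\infty(t)$ because a random
function is $q$-universal. \qed

\subsection{Proof of Corollary~\ref{cor}}

(a) Put $\Lambda=\log(1/\eps)$, so that $t=\Theta(\Lambda)$ and $N\ge\Lambda^2$.
Let $q=(\theta+o(1))\Lambda/\log\Lambda$ for a fixed $\theta>0$. The two bounds
of Theorem~\ref{thm:worst1} then have ratio $1-o(1)$, and
\[
\log(1/W_q(t))=q\log t+O(q+\log t)=(\theta+o(1))\Lambda .
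\]
Since $W_q$ is nonincreasing in $q$, the threshold is at $\theta=1$.

(b) Here $t\ge\max(2\lambda,4q)$. For integers $y\ge0$,
\[
(y-t)_+\le4^qt^{1-q}(y)_s(y-s-\lambda)^{2r},
\]
because each of the $q$ linear factors is at least $y/4$ when $y>t$. By
\eqref{eq:ops}, $\|(y-\lambda)^r\|^2\le9^r\lambda^rr!$. So
Lemma~\ref{lem:cmp}(i) gives
\[
W_q(t)\le2^{O(q)}(\lambda/t)^{q-1}r!/\lambda^r .
\]
For the converse take $x=\lceil2t\rceil\ge4\lambda$ in Theorem~\ref{thm:worst}.
For $j\le r$ the zeros of $\phi_j$ lie in $(0,x]$, so
$\phi_j(x-s)^2\le x^{2j}/(j!\lambda^j)\le x^{2r}/(r!\lambda^r)$. This gives
$W_q(t)\ge2^{-O(q)}(\lambda/t)^{q-1}r!/\lambda^r$. Finally, $\lambda/t=2^{-\ell}$
and $r!/\lambda^r=2^{\pm O(q)}\min(1,q/\lambda)^{\lfloor q/2\rfloor}$. \qed

\section{Conclusions}

For $m\ge\max(12,2\log q)$ and $\ell\le m-3$, the error guaranteed by
$q$-universality is now known up to a constant factor for every integer $k\ge m$.
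We have not optimized the constants in Theorems~\ref{thm:best}
and~\ref{thm:worst}, and we do not treat shorter outputs for $k>m$ or almost
independent families. The families built from Proposition~\ref{prop:peel} are
tailored to one source and may need long seeds. It remains open how close the
usual polynomial families come to $W_q(t)$ outside the range of
Theorem~\ref{thm:exact}.

\end{document}
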